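# ALTERNATING RESOLVENTS WITH NON-VANISHING ERRORS IN THEIR ARGUMENTS: THE SHARP THRESHOLD FOR STRONG CONVERGENCE IN INFINITE DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the resolvents of two maximal monotone operators on an infinite-dimensional Hilbert space can be evaluated only with unknown errors in their arguments, bounded at the $n$th evaluation by given numbers $\delta_n>0$. We prove that some method converges strongly to a common zero, whenever there is one, if and only if $\sum\delta_n^{-2}=\infty$. The errors may therefore grow like $\sqrt n$. Convergence is achieved by an explicit variant of the method of alternating resolvents, which uses magnified arguments and unbounded resolvent parameters. If the series converges, no method, even a randomized one, guarantees weak convergence. For deterministic methods, we also find the exact worst-case accuracy to which a resolvent can be recovered, and the optimal order of the residual under errors of constant size.

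2020 *Mathematics Subject Classification.* 47J25, 47H05, 47H09, 90C60.

*Key words and phrases.* maximal monotone operator, alternating resolvents, computational errors, strong convergence, oracle complexity.

## 1. Introduction

Given two intersecting closed convex subsets $K_1,K_2$ of a real Hilbert space $H$, the convex feasibility problem asks for a point

$$x\in K_1\cap K_2. \tag{1}$$

The classical approach is to project onto the two sets in turn. For subspaces this converges strongly, by a theorem of von Neumann. For general sets it converges weakly (Bregman [7]), but not always strongly (Hundal [14]). Projections are resolvents of normal cones, so (1) is a special case of finding a point of $F:=A^{-1}(0)\cap B^{-1}(0)$, where $A$ and $B$ are maximal monotone. If $F\ne\emptyset$, alternating the resolvents $J^A_\beta=(I+\beta A)^{-1}$ and $J^B_\beta$ again gives weak convergence [3].

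Boikanyo and Moroşanu [6] obtained strong convergence to $P_Fu$, the point of $F$ nearest to a given $u$, for the scheme

$$x_{2n+1}=J^A_{\beta_n}(\alpha_nu+(1-\alpha_n)x_{2n}+e_n), \tag{2}$$

$$x_{2n}=J^B_{\mu_n}(\lambda_nu+(1-\lambda_n)x_{2n-1}+e_n'), \tag{3}$$

with suitable parameters, where $\alpha_n,\lambda_n\to0$. Their Theorem 8 offers fourteen alternative conditions on the computational errors $e_n,e_n'$. Each requires every error sequence to be summable or negligible relative to one of the anchoring sequences. Thus the errors must tend to zero and, unless they are summable, the parameters must be fitted to their decay.

That result belongs to a long effort to weaken the summability condition of Rockafellar [21], whose criterion (A′) also places the error in the argument of the resolvent. For one operator, errors tending to zero were treated in [4]. Bounded and unbounded error sequences appear in [5, 12, 18], but they are multiplied by coefficients that make the actual perturbation of the argument vanish. Relative errors, as in [22], also vanish along the iteration. Under a fixed tolerance, approximate solutions are obtained in [16, 26]. A survey of error criteria, with worst-case analyses, is given in [1].

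The purpose of this paper is to determine how large the errors can be. Suppose that all we know is

$$\|e_n\|\le\delta_n,\qquad \|e_n'\|\le\delta_n'\qquad(n\ge1), \tag{4}$$

with given positive tolerances. Our main result, Theorem 10, states that in infinite dimension a method converging strongly for all $A,B$ with $F\neq\emptyset$ and all such errors exists if and only if

$$\sum_{n=1}^\infty\frac1{\delta_n^2}=\infty\qquad\text{and}\qquad\sum_{n=1}^\infty\frac1{(\delta_n')^2}=\infty. \tag{5}$$

The same condition governs the computation of zeros of $A+B$. No independence or cancellation is assumed, and a single error may displace the computed value by its full length.

The basic device is the *magnified step*

$$M^A_{\beta,\tau}(x,w,e):=(1-\tau)x+\tau J^A_{\beta/\tau}\Big(x+\frac{w-x}{\tau}+e\Big),\qquad 0<\tau\le1. \tag{6}$$

It uses one inexact resolvent and reduces to $J^A_\beta(w+e)$ when $\tau=1$. Using it in place of the resolvents in (2), (3) gives

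$$a_{n+1}=M^A_{\beta_n,\tau_n}\big(a_n,\ \alpha_nu+(1-\alpha_n)b_n,\ e_n\big), \tag{7}$$

$$b_{n+1}=M^B_{\mu_n,\tau_n}\big(b_n,\ \alpha_nu+(1-\alpha_n)a_{n+1},\ e_n'\big). \tag{8}$$

When $\delta_n=\delta_n'$, this scheme attains the threshold (5). One fixed choice of its parameters handles all errors of order $O(\sqrt n)$, and hence all bounded errors (Theorem 6 and Corollary 7).

We prove two further results on deterministic methods in infinite dimension. The best worst-case accuracy for a resolvent value after $N$ inexact evaluations is exactly $(\sum_{n\le N}\delta_n^{-2})^{-1/2}$ (Theorem 8). If $\operatorname{dist}(u,F)\le D$ and all tolerances equal $\delta$, the best worst-case residual after $N$ rounds has order $\min\{D,\ D/N+\delta/\sqrt N\}$ (Theorem 12).

Several ingredients come from earlier work. For normal cones, (6) resembles a conditional gradient step with an inexact subproblem [13, 15], since projecting a distant point approximates linear minimization [24]. The coupling of $\tau_n$ and $\alpha_n$ follows the idea of iterative regularization [8]. The upper bound in Theorem 12 adapts Nesterov's estimate sequences [20], together with the observation in [11] that evaluating a gradient at a shifted point causes an error quadratic in the shift. The lower bounds use the resisting oracle technique of Nemirovsky and Yudin [19], and the sets in Theorem 9 are related to the simplex example in [15].

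## 2. Preliminary Results

Throughout, $H$ is a real Hilbert space. An operator $A:D(A)\subset H\to2^H$ is *monotone* if $\langle v-v',x-x'\rangle\ge0$ for all $(x,v),(x',v')$ in its graph $G(A)$. It is *maximal monotone* if it has no proper monotone extension. Every monotone operator has a maximal monotone extension. If $A$ is maximal monotone, then $J^A_\beta$ and $I-J^A_\beta$ are nonexpansive maps defined on all of $H$. Every resolvent of the normal cone $N_K$ of a nonempty closed convex set $K$ equals the projection $P_K$. See [2] for these facts.

By a *method* we mean a procedure that works in rounds. In round $n$ it chooses $y_n\in H$ and $\gamma_n>0$ and receives the answer
$$z_n=J^A_{\gamma_n}(y_n+e_n).$$
It then chooses $y_n'\in H$ and $\gamma_n'>0$, receives $z_n'=J^B_{\gamma_n'}(y_n'+e_n')$, and announces an estimate $\hat x_n$. Each choice may be any function of $u$, the tolerances and the answers received so far. The method has no other access to $A$, $B$ or the errors. Errors satisfying (4) are called *admissible*.

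A *randomized* method may also use a random seed. We assume that its choices are strongly measurable functions of the seed whenever the answers are.

We need three known results. The first is a form of [25, Lemma 2.5].

**Lemma 1.** *Let $(s_n)$, $(c_n)$ be real sequences, and let $t_n\in[0,1]$ with $\sum t_n=\infty$. If $s_{n+1}\le(1-t_n)s_n+t_nc_n$ for all large $n$, then $\limsup s_n\le\limsup c_n$.*

Indeed, if $c>\limsup c_n$, then eventually $(s_{n+1}-c)_+\le(1-t_n)(s_n-c)_+$.

**Lemma 2** (Wittmann [23])**.** *Let $T:H\to H$ be nonexpansive with $\operatorname{Fix}T\ne\emptyset$. The sequence given by $v_0=u$ and $v_{k+1}=\frac1{k+2}u+\frac{k+1}{k+2}Tv_k$ converges strongly to $P_{\operatorname{Fix}T}u$.*

**Lemma 3** (Debrunner and Flor [10])**.** *Let $C$ be a nonempty compact convex subset of a Euclidean space $V$. Let $G\subset C\times V$ be monotone and $\varphi:C\to V$ continuous. Then $G\cup\{(z,\varphi(z))\}$ is monotone for some $z\in C$.*

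The next lemma describes one magnified step.

**Lemma 4.** *Let $A$ be maximal monotone, $\beta>0$ and $\tau\in(0,1]$. Write $x^+=M^A_{\beta,\tau}(x,w,e)=(1-\tau)x+\tau z$, where $z$ is the resolvent value in (6). Then $\xi:=w-x^++\tau e\in\beta Az$, and for all $p,v\in H$,*

$$\|x^+-w+v\|^2+2\tau\langle\xi-v,z-p\rangle+\tau^2\|z-p-e\|^2=\|(1-\tau)x+\tau p-w+v\|^2+\tau^2\|e\|^2. \tag{9}$$

*In particular,*

$$\|x^+-J^A_\beta w\|^2\le(1-\tau)^2\|x-J^A_\beta w\|^2+\tau^2\|e\|^2. \tag{10}$$

*Proof.* By definition, $x+(w-x)/\tau+e-z\in(\beta/\tau)Az$. Multiplication by $\tau$ gives $\xi\in\beta Az$.

Put $g=x^+-w+v$ and $d=z-p$. Then $\xi-v=\tau e-g$, and both sides of (9) equal $\|g-\tau d\|^2+\tau^2\|e\|^2$.

Finally, take $p=J^A_\beta w$ and $v=w-p\in\beta Ap$. The inner product in (9) is then nonnegative, and (10) follows. □

**Remark 5.** For $e=0$ and $x=J^A_\beta w$, inequality (10) is the resolvent identity used in [6, Lemma 3]. Its right-hand side has no term linear in $e$. It has the form of the variance of a weighted mean of two independent measurements, although $e$ is arbitrary.

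## 3. Main Results

We start with the explicit scheme.

**Theorem 6.** *Let $A,B$ be maximal monotone with $F=A^{-1}(0)\cap B^{-1}(0)\ne\emptyset$. For $a_1,b_1,u\in H$, define $(a_n)$, $(b_n)$ by (7), (8), where $\alpha_n\in(0,1)$, $\tau_n\in(0,1]$ and $\beta_n,\mu_n>0$. Assume that*

(i) *$\alpha_n\to0$ and $\sum\tau_n=\infty$;*

(ii) *$\alpha_n/\alpha_{n+1}=1+o(\tau_n)$;*

(iii) *$\beta:=\inf_n\min\{\beta_n,\mu_n\}>0$;*

(iv) *$\tau_n(1+\|e_n\|^2+\|e_n'\|^2)/\alpha_n\to0$.*

*Then $(a_n)$ and $(b_n)$ converge strongly to $P_Fu$.*

*Proof.* The scheme commutes with translations, so we may assume $P_Fu=0$. Put
$$w_n=\alpha_nu+(1-\alpha_n)b_n,\qquad w_n'=\alpha_nu+(1-\alpha_n)a_{n+1}.$$
Let $z_n,\xi_n$ and $z_n',\xi_n'$ be the vectors of Lemma 4 for (7) and (8), respectively. Since $0\in F$, the numbers $m_n=\langle\xi_n,z_n\rangle$ and $m_n'=\langle\xi_n',z_n'\rangle$ are nonnegative. Define
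$$\Phi_n(x,y)=(1-\alpha_n)\|x-y\|^2+\alpha_n\|x-u\|^2+\alpha_n\|y-u\|^2,\qquad\phi_n=\Phi_n(a_n,b_n).$$

We first estimate $\phi_n$. Fix $n$ and write $t=1-\tau_n$. As a function of $x$, $\Phi_n(x,b_n)$ differs from $\|x-w_n\|^2$ by a constant. Likewise, $\Phi_n(a_{n+1},y)$ differs from $\|y-w_n'\|^2$ by a constant. Hence (9) with $p=v=0$ gives

$$\Phi_n(a_{n+1},b_n)+2\tau_nm_n+\tau_n^2\|z_n-e_n\|^2=\Phi_n(ta_n,b_n)+\tau_n^2\|e_n\|^2, \tag{11}$$

$$\Phi_n(a_{n+1},b_{n+1})+2\tau_nm_n'\le\Phi_n(a_{n+1},tb_n)+\tau_n^2\|e_n'\|^2. \tag{12}$$

The only term of $\Phi_n(x,y)$ involving both variables is $-2(1-\alpha_n)\langle x,y\rangle$. Since $a_{n+1}-ta_n=\tau_nz_n$,
$$\Phi_n(a_{n+1},tb_n)-\Phi_n(a_{n+1},b_n)+\Phi_n(ta_n,b_n)=\Phi_n(ta_n,tb_n)+2(1-\alpha_n)\tau_n^2\langle z_n,b_n\rangle.$$
Convexity gives $\Phi_n(ta_n,tb_n)\le t\phi_n+2\tau_n\alpha_n\|u\|^2$. Also,
$$2|\langle z_n,b_n\rangle|\le\|z_n-e_n\|^2+\|e_n\|^2+2\|b_n\|^2.$$
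Adding (11) and (12), we therefore obtain
$$\begin{aligned}\Phi_n(a_{n+1},b_{n+1})+2\tau_n(m_n+m_n')\le{}&(1-\tau_n)\phi_n+2\tau_n\alpha_n\|u\|^2\\&+2\tau_n^2\big(\|b_n\|^2+\|e_n\|^2+\|e_n'\|^2\big).\end{aligned}$$

We have $\|b_n\|^2\le2\|u\|^2+2\phi_n/\alpha_n$. Moreover, $\Phi_{n+1}\le\kappa_n\Phi_n$, where by (i) and (ii),
$$1\le\kappa_n:=\max\Big\{\frac{\alpha_{n+1}}{\alpha_n},\frac{1-\alpha_{n+1}}{1-\alpha_n}\Big\}=1+o(\tau_n).$$
Together with (iv), these estimates yield

$$\phi_{n+1}+2\tau_n(m_n+m_n')\le\big(1-\tau_n+o(\tau_n)\big)\phi_n+\tau_n\alpha_n\big(2\|u\|^2+o(1)\big). \tag{13}$$

Divide by $\alpha_{n+1}$ and use (ii). For some $t_n=\tau_n(1+o(1))$, which tends to zero by (iv), we get
$$\frac{\phi_{n+1}}{\alpha_{n+1}}\le(1-t_n)\frac{\phi_n}{\alpha_n}+t_n\big(2\|u\|^2+o(1)\big).$$
By Lemma 1, $\limsup\phi_n/\alpha_n\le2\|u\|^2$. Consequently,

$$\phi_n\to0,\qquad a_n-b_n\to0,\qquad\limsup_{n\to\infty}\big(\|a_n-u\|^2+\|b_n-u\|^2\big)\le2\|u\|^2. \tag{14}$$

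In particular, $(a_n)$ and $(b_n)$ are bounded and have the same weak cluster points.

Next we show that these points lie in $F$. By (iv), $\tau_ne_n\to0$ and $\tau_ne_n'\to0$. From (9) and (14),
$$\|a_{n+1}-w_n\|^2\le\|(1-\tau_n)a_n-w_n\|^2+\tau_n^2\|e_n\|^2\to0.$$
Thus $\xi_n\to0$. By (14), $\xi_n'=w_n'-b_{n+1}+\tau_ne_n'\to0$ as well.

Let $(y,v)\in G(A)$. Monotonicity gives
$$\beta_n\langle v,z_n-y\rangle\le m_n+\|\xi_n\|\|y\|.$$
The right-hand side is nonnegative, so we may replace $\beta_n$ by $\beta$. Combining this with (13), we see that $L_n:=\phi_n+2\beta\langle v,a_n-y\rangle$ satisfies
$$L_{n+1}\le(1-\tau_n)L_n+o(\tau_n).$$
Lemma 1 implies $\limsup\langle v,a_n-y\rangle\le0$. Every weak cluster point $\bar x$ therefore satisfies $\langle0-v,\bar x-y\rangle\ge0$ for all $(y,v)\in G(A)$. By maximality, $0\in A\bar x$. The same argument for $(b_n)$ gives $0\in B\bar x$.

Since $P_Fu=0$, we have $\langle u,x\rangle\le0$ for $x\in F$. Hence $\limsup\langle u,a_n+b_n\rangle\le0$. The identity
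$$\|a_n\|^2+\|b_n\|^2=\|a_n-u\|^2+\|b_n-u\|^2-2\|u\|^2+2\langle u,a_n+b_n\rangle$$
and (14) now show that $a_n\to0$ and $b_n\to0$. □

**Corollary 7.** *Let $\delta_n>0$ and $\sum\delta_n^{-2}=\infty$. Set $\beta_n=\mu_n=1$, $T_1=3$ and*
$$T_{n+1}=T_n+\frac1{1+\delta_n^2},\qquad\tau_n=\frac1{(1+\delta_n^2)T_n},\qquad\alpha_n=\frac1{\log T_n}.$$
*If $A,B$ are maximal monotone, $F\ne\emptyset$ and $\|e_n\|+\|e_n'\|=O(\delta_n)$, then (7), (8) converges strongly to $P_Fu$.*

*Proof.* We have $T_n\to\infty$ and $T_{n+1}=(1+\tau_n)T_n$, which gives (i). Also,
$$0\le\frac{\alpha_n}{\alpha_{n+1}}-1=\alpha_n\log(1+\tau_n)\le\alpha_n\tau_n,\qquad\frac{\tau_n(1+\delta_n^2)}{\alpha_n}=\frac{\log T_n}{T_n}\to0.$$
These give (ii) and (iv). □

The choice $\delta_n=\sqrt n$ covers every bounded error sequence, without knowledge of its bound. So does the simpler choice $\tau_n=(n+1)^{-2/3}$, $\alpha_n=(n+1)^{-1/3}$ in Theorem 6.

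We now show that magnified steps are an optimal way of recovering a single resolvent value.

**Theorem 8.** *Fix $w\in H$, $\beta>0$ and positive tolerances $\delta_n$. Put $S_n=\sum_{k\le n}\delta_k^{-2}$.*

(a) *Let $A$ be maximal monotone, $x_0\in H$ and $\|e_n\|\le\delta_n$. If $x_n=M^A_{\beta,\tau_n}(x_{n-1},w,e_n)$ with $\tau_n=\delta_n^{-2}/S_n$, then*
$$\|x_n-J^A_\beta w\|\le S_n^{-1/2}\qquad(n\ge1).$$

(b) *Let $\dim H=\infty$, $N\ge1$ and $r<S_N^{-1/2}$. For every deterministic method there are a maximal monotone operator $A$ and admissible errors for which, with $B=0$, we have $\|\hat x_N-J^A_\beta w\|>r$.*

*Proof.* (a) Since $\tau_1=1$, the case $n=1$ follows from (10). The induction step follows from (10) and the equality
$$\Big(\frac{S_{n-1}}{S_n}\Big)^2\frac1{S_{n-1}}+\frac{\delta_n^{-2}}{S_n^2}=\frac1{S_n}.$$

(b) After a translation and a rescaling of $A$, we may take $w=0$ and $\beta=1$. Calls to $B=0$ are answered exactly and carry no information. Fix $R>0$ and put $S_0=0$.

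We construct the answers $z_1,z_2,\dots$ successively. We maintain the property that, after $n$ answers, there exist vectors $v_1,\dots,v_n$ and $p=c+q$ such that:

1. the set $\{(p,-p),(z_1,v_1),\dots,(z_n,v_n)\}$ is monotone;
2. $\|z_k+\gamma_kv_k-y_k\|\le\delta_k$ for $k\le n$;
3. $q$ is orthogonal to $c,y_1,\dots,y_n,z_1,\dots,z_n$, and $\|q\|^{-2}=R^{-2}+S_n$.

For $n=0$, take $c=0$ and any $q$ of norm $R$.

Suppose that this holds after $n-1$ answers, and let $(y_n,\gamma_n)$ be the next query. Put
$$W=\operatorname{span}\{c,y_1,\dots,y_n,z_1,\dots,z_{n-1}\}.$$
There is an orthogonal transformation of $H$ that fixes $c$ and all $y_k,z_k$ with $k<n$, and sends $q$ into $W^\perp$. Applying it to $p,q,v_1,\dots,v_{n-1}$ preserves properties 1–3 and changes nothing that the method has seen. We may thus assume $q\perp W$.

Let $V$ be the span of $W,q,v_1,\dots,v_{n-1}$. By Lemma 3, there is $\tilde z\in\operatorname{conv}\{p,z_1,\dots,z_{n-1}\}$ such that the set in property 1 remains monotone when we add $(\tilde z,v_n)$, where
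$$v_n=(y_n-\tilde z)/\gamma_n\in V.$$
Write $\tilde z=z^0+\lambda q$ with $z^0\in W$ and $\lambda\in[0,1]$. Choose $d\perp V$ with $\|d\|=\delta_n$, and give the answer
$$z_n=\tilde z+\lambda d=z^0+\lambda(q+d).$$
Property 1 holds because $d$ is orthogonal to $p,v_1,\dots,v_n$. Property 2 holds because $z_n+\gamma_nv_n-y_n=\lambda d$.

For property 3, write $p=c'+q'$, where
$$c'=c+\sigma(q+d),\qquad q'=q-\sigma(q+d),\qquad\sigma=\frac{\|q\|^2}{\|q\|^2+\delta_n^2}.$$
The vector $q'$ is orthogonal to $W$ and to $q+d$, and hence to $c'$ and $z_n$. Furthermore,
$$\|q'\|^2=\frac{\|q\|^2\delta_n^2}{\|q\|^2+\delta_n^2},\qquad\text{so}\qquad\|q'\|^{-2}=\|q\|^{-2}+\delta_n^{-2}.$$
This completes the induction.

After $N$ answers, one more orthogonal transformation allows us to assume $q\perp\hat x_N$. Let $A$ be a maximal monotone extension of the set in property 1. Then $J^A_10=p$. By property 2, $z_k=J^A_{\gamma_k}(y_k+e_k)$ with $\|e_k\|\le\delta_k$ for $k\le N$. Finally,
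$$\|\hat x_N-p\|\ge\|q\|=(R^{-2}+S_N)^{-1/2},$$
which exceeds $r$ if $R$ was chosen large enough. □

The operator just constructed depends on $N$. To rule out convergence, we need a single problem that defeats an entire run.

**Theorem 9.** *Let $\dim H=\infty$, $\sum\delta_n^{-2}<\infty$ and $\varepsilon\in(0,1)$. Fix $u\in H$ and a line $L=\mathbb Rc$ with $\|c\|=1$. For every randomized method there are a closed convex set $K$ meeting $L$ in exactly one point, and nonrandom errors with $\|e_n\|=\delta_n$ and $e_n'=0$, with the following property. For $A=N_K$ and $B=N_L$, the probability that $(\hat x_n)$ converges weakly to the point of $K\cap L$ is at most $\varepsilon$.*

*This remains true if $e_n$ is disclosed to the method together with $z_n$.*

*Proof.* Put $r_n=\delta_n/3$, and take an orthonormal sequence in $c^\perp$. We select a subsequence $(f_n)$ of it while defining a simulated run of the method. In this run the answers are
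$$z_n=P_{C_n}(y_n+\delta_nf_n),\qquad z_n'=P_Ly_n',\qquad\text{where }C_n=\operatorname{conv}\{\pm c+r_kf_k:k\le n\}.$$
If errors are disclosed, the method also receives $\delta_nf_n$.

Once $f_1,\dots,f_{m-1}$ are fixed, the random vectors $y_1,\dots,y_m$ are determined. Orthonormal sequences tend weakly to zero. We can therefore choose a nonrandom $f_m$ so far along the sequence that

$$r_m|\langle y_n,f_m\rangle|\le r_n^2\qquad\text{for all }n\le m \tag{15}$$

with probability at least $1-2^{-m}\varepsilon$. The event $E$ that (15) holds for every $m$ has probability at least $1-\varepsilon$.

For $\theta\in[-1,1]$, let $K_\theta$ be the closed convex hull of $\{\theta c\}\cup\bigcup_nC_n$. Since $\sum r_n^{-2}<\infty$, the vector $h=\sum f_n/r_n$ belongs to $H$. The inequality

$$|\langle x,c\rangle-\theta|\le2\langle x,h\rangle \tag{16}$$

holds at $\theta c$ and at every point $\pm c+r_kf_k$. It defines a closed convex set, so it holds on $K_\theta$. As $h\perp L$, we conclude that $K_\theta\cap L=\{\theta c\}$.

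We claim that, on $E$,

$$z_n=P_{K_\theta}(y_n+\delta_nf_n)\qquad\text{for all }n\text{ and all }\theta\in[-1,1]. \tag{17}$$

Let $\nu=y_n+\delta_nf_n-z_n$. Then $\langle\nu,x-z_n\rangle\le0$ for $x\in C_n$. By (15) and $\langle z_n,f_n\rangle\le r_n$,
$$\langle\nu,f_n\rangle\ge-r_n+3r_n-r_n=r_n.$$
For $|t|\le1$ we have $tc+r_nf_n\in C_n$, and so
$$\langle\nu,tc-z_n\rangle\le-r_n^2.$$
If $m>n$, then $\langle\nu,f_m\rangle=\langle y_n,f_m\rangle$. Hence (15) gives $\langle\nu,tc+r_mf_m-z_n\rangle\le0$. It follows that $\langle\nu,x-z_n\rangle\le0$ on all of $K_\theta$. Since $z_n\in K_\theta$, this proves (17).

Thus, on $E$, the simulated run is the true run for every pair $(N_{K_\theta},N_L)$, with $e_n=\delta_nf_n$ and $e_n'=0$. The events that the simulated estimates converge weakly to $\theta c$ are disjoint for distinct $\theta$. There are uncountably many of them, so one has probability zero. Taking $K=K_\theta$ for that $\theta$ proves the theorem. □

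We can now prove the main result.

**Theorem 10.** *Let $\dim H=\infty$, and let $(\delta_n)$, $(\delta_n')$ be positive sequences. The following statements are equivalent.*

(a) *$\sum\delta_n^{-2}=\infty$ and $\sum(\delta_n')^{-2}=\infty$.*

(b) *Some deterministic method converges strongly to $P_Fu$ for all $u\in H$, all maximal monotone $A,B$ with $F\ne\emptyset$, and all admissible errors.*

(c) *Some deterministic method converges strongly to a zero of $A+B$ for all maximal monotone $A,B$ with $(A+B)^{-1}(0)\ne\emptyset$ and all admissible errors.*

(d) *There are $\varepsilon>0$ and a randomized method with the following property. For the normal cones of any two closed convex sets with exactly one common point, and any admissible errors, the method converges weakly to that point with probability at least $\varepsilon$.*

*The implications from* (a) *to* (b) *and* (c) *hold in every real Hilbert space.*

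*Proof.* Assume (a). Every tail of each series diverges. By Theorem 8(a), starting from any round, a method can therefore compute $J^A_1w$ or $J^B_1w$ to any prescribed accuracy in finitely many rounds. The number of rounds does not depend on $w$ or on the operators. While working on one operator, the method ignores its calls to the other.

Consider the nonexpansive maps
$$T=J^B_1J^A_1\quad\text{for (b)},\qquad T=(2J^B_1-I)(2J^A_1-I)\quad\text{for (c)}.$$
In the first case $\operatorname{Fix}T=F$, since $F\neq\emptyset$ [2]. In the second case $J^A_1(\operatorname{Fix}T)=(A+B)^{-1}(0)$ [2, 17].

In either case, the method can compute $\tilde v_0=u,\tilde v_1,\tilde v_2,\dots$ with
$$\Big\|\tilde v_{k+1}-\frac1{k+2}u-\frac{k+1}{k+2}T\tilde v_k\Big\|\le\frac1{(k+2)^2}.$$
For the sequence $(v_k)$ of Lemma 2, this gives
$$\|\tilde v_{k+1}-v_{k+1}\|\le\frac{k+1}{k+2}\|\tilde v_k-v_k\|+\frac1{(k+2)^2}.$$
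By Lemmas 1 and 2, $\tilde v_k\to P_{\operatorname{Fix}T}u$. For (b), the method announces the most recently completed $\tilde v_k$. For (c), it also computes each $J^A_1\tilde v_k$ to within $1/(k+1)$ and announces the latest such approximation.

Each of (b) and (c) implies (d), because the zeros of $N_{K_1}+N_{K_2}$ are exactly the points of $K_1\cap K_2$.

Finally, (d) implies (a) by Theorem 9. Its proof applies equally with the roles of $A$ and $B$ exchanged. □

The threshold is unchanged under two other standard notions of an inexact answer $z$ to a query $(y,\gamma)$. The first is the enlargement criterion [9]:

$$\langle y-z-\gamma v,z-p\rangle\ge-\delta^2/2\qquad\text{for all }(p,v)\in G(A). \tag{18}$$

The second applies to $A=\partial f$, with $f$ proper, convex and lower semicontinuous:

$$\gamma f(z)+\tfrac12\|z-y\|^2\le\min_x\big\{\gamma f(x)+\tfrac12\|x-y\|^2\big\}+\delta^2/2. \tag{19}$$

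**Corollary 11.** *Theorem 10 remains true if the answers in round $n$ are arbitrary vectors satisfying (18), with $\delta=\delta_n$ for $A$ and $\delta=\delta_n'$ for $B$. For subdifferentials, it also remains true with (19).*

*Proof.* Each criterion implies

$$\|y-\gamma v-z\|^2\le\|y-\gamma v-p\|^2+\delta^2\qquad\text{for all }(p,v)\in G(A). \tag{20}$$

For (18), expand the square. For (19), compare with $x=p$ and use $f(z)\ge f(p)+\langle v,z-p\rangle$.

In (20), take
$$\gamma=\beta/\tau,\qquad y=x+(w-x)/\tau,\qquad p=J^A_\beta w,\qquad v=(w-p)/\beta.$$
Multiplying by $\tau^2$ gives (10) for $x^+=(1-\tau)x+\tau z$, with $\delta$ in place of $\|e\|$. Nothing else about the answers was used to prove that (a) is sufficient.

For necessity, note that $0\le\langle x,f_n\rangle\le r_n$ on the sets $K_\theta$ of Theorem 9. Hence $z=P_{K_\theta}(y+\delta_nf_n)$ satisfies
$$\langle y-z,x-z\rangle\le\delta_n\langle f_n,z-x\rangle\le\delta_n^2/3\qquad(x\in K_\theta).$$
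Since $z\in K_\theta$, this implies (18) for $N_{K_\theta}$ and (19) for the indicator function of $K_\theta$. The counterexample of Theorem 9 therefore applies. □

We return to errors in the arguments and consider the speed of approximation. In place of the distance to $F$, we measure the residual
$$\rho(x)=\max\{\|x-J^A_1x\|,\ \|x-J^B_1x\|\}.$$
For problem (1), this is the larger of the distances from $x$ to $K_1$ and $K_2$.

Let $R_N(D,\delta)$ be the infimum, over deterministic methods, of the worst-case value of $\rho(\hat x_N)$. The worst case is taken over all maximal monotone $A,B$ with $F\neq\emptyset$ and $\operatorname{dist}(u,F)\le D$, and all errors of norm at most $\delta$.

**Theorem 12.** *If $\dim H=\infty$, $N\ge1$ and $D,\delta>0$, then*
$$\frac1{19}\min\Big\{D,\ \frac DN+\frac\delta{\sqrt N}\Big\}\le R_N(D,\delta)\le2\min\Big\{D,\ \frac DN+\frac\delta{\sqrt N}\Big\}.$$

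*Proof.* We begin with the upper bound. The estimate $\hat x_N=u$ gives $R_N\le D$. For the other estimate, fix $\Lambda\ge1$, put $s_0=w_0=0$, and use the method

$$\begin{aligned}z_n&=J^A_{\Lambda^n}(u-s_{n-1}-w_{n-1}+e_n),&\qquad z_n'&=J^B_{\Lambda^n}(u+s_{n-1}+w_{n-1}+e_n'),\\ w_n&=w_{n-1}+\tfrac14(z_n-z_n'),& s_n&=s_{n-1}+w_n.\end{aligned} \tag{21}$$

Let $\bar z$ and $\bar z'$ be the means of $z_1,\dots,z_N$ and of $z_1',\dots,z_N'$. Set $\hat x_N=(\bar z+\bar z')/2$.

Translate so that $P_Fu=0$, and write $g_n=(z_n-z_n')/4$. Then
$$\nu_n:=u-s_n+g_n+e_n-z_n\in\Lambda^nAz_n,\qquad\nu_n':=u+s_n-g_n+e_n'-z_n'\in\Lambda^nBz_n'.$$
The resolvents are nonexpansive and fix $0$. Hence, for $n\le N$, all these vectors are bounded in terms of $N,D,\delta$ alone. Below, $C$ denotes constants depending only on these three numbers.

For the analysis, put $z_{N+1}=z_{N+1}'=\nu_{N+1}=\nu_{N+1}'=0$. Monotonicity gives

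$$\langle\nu_n,z_{n+1}-z_n\rangle\le\Lambda^{-1}\langle\nu_{n+1},z_{n+1}-z_n\rangle\le C/\Lambda\qquad(n\le N), \tag{22}$$

and the same holds for the primed vectors. Define
$$\psi_n(x,x')=\langle s_n,x-x'\rangle+\tfrac12\|x-u\|^2+\tfrac12\|x'-u\|^2.$$
Its Hessian is the identity, and its gradient at $(z_n,z_n')$ is $(g_n+e_n-\nu_n,\ -g_n+e_n'-\nu_n')$. Using (22) and completing squares, we find
$$\begin{aligned}\psi_n(z_{n+1},z_{n+1}')-\psi_n(z_n,z_n')&\ge-\tfrac12\|g_n+e_n\|^2-\tfrac12\|g_n-e_n'\|^2-C/\Lambda\\&\ge-2\|g_n\|^2-2\delta^2-C/\Lambda.\end{aligned}$$
On the other hand,
$$\psi_n(z_n,z_n')-\psi_{n-1}(z_n,z_n')=4\langle w_n,g_n\rangle=2\|w_n\|^2-2\|w_{n-1}\|^2+2\|g_n\|^2.$$
Add these two relations and sum over $n\le N$. Since $\psi_0\ge0$ and $\psi_N(0,0)=\|u\|^2\le D^2$, we obtain
$$2\|w_N\|^2\le D^2+2N\delta^2+C/\Lambda.$$

Let $j=J^A_1\bar z$. Averaging the inequalities
$$\langle\bar z-j-\Lambda^{-n}\nu_n,\ j-z_n\rangle\ge0$$
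over $n\le N$ gives $\|\bar z-j\|^2\le C/\Lambda$. Similarly, $\|\bar z'-J^B_1\bar z'\|^2\le C/\Lambda$.

The point $\hat x_N$ is at distance $2\|w_N\|/N$ from both $\bar z$ and $\bar z'$. Since $I-J^A_1$ and $I-J^B_1$ are nonexpansive,

$$\rho(\hat x_N)\le\frac{\sqrt2\,D}N+\frac{2\delta}{\sqrt N}+\frac C{\sqrt\Lambda}. \tag{23}$$

As $\Lambda$ is arbitrary, the upper bound follows.

For the lower bound, take $u=0$ and fix a deterministic method. We use two examples.

The first is the classical chain construction (cf. [19]), with no errors. Put $M=2N+1$ and $t=D/\sqrt M$. For orthonormal vectors $f_1,\dots,f_M$, write $x^{(k)}=\langle x,f_k\rangle$ and $x^{(0)}=t$. Define $K_1$ by the equations $x^{(k)}=x^{(k-1)}$ for odd $k\in\{1,\dots,M\}$, and $K_2$ by those for even $k$. Both sets contain $t\sum f_k$, which has norm $D$.

List the $2N$ query points in order as $q_1,\dots,q_{2N}$, and put $q_M=\hat x_N$. Choose $f_k$ orthogonal to $q_1,\dots,q_k$ and to the preceding $f_i$. This can be done during the run. Indeed, the equations defining each set involve disjoint groups of coordinates, and $q_k$ satisfies all equations of index greater than $k$. Its projection thus depends only on $q_k$ and $f_1,\dots,f_k$.

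For $x=\hat x_N$ we have $x^{(M)}=0$. Therefore
$$2\rho(x)^2\ge\operatorname{dist}(x,K_1)^2+\operatorname{dist}(x,K_2)^2\ge\frac12\sum_{k=1}^M\big(x^{(k)}-x^{(k-1)}\big)^2\ge\frac{t^2}{2M}.$$
It follows that $R_N\ge D/(2M)\ge D/(6N)$.

For the second example, carry out the construction of Theorem 9 for $N$ rounds, with $\delta_n=\delta$ and with $Dc$ in place of $c$. Choose each unit vector $f_n$ orthogonal to $c$, to $y_1,\dots,y_n$ and to the preceding $f_i$. Then (15) holds, and the proof of (17) shows that the run is the same for the two sets
$$K_\theta=\operatorname{conv}(\{\theta Dc\}\cup C_N),\qquad\theta=\pm1.$$
With $h=(3/\delta)\sum_{n\le N}f_n$, inequality (16) becomes $|\langle x,c\rangle-\theta D|\le2D\langle x,h\rangle$ on $K_\theta$.

Choose $\theta$ with $\theta\langle\hat x_N,c\rangle\le0$. Put $x=P_{K_\theta}\hat x_N$ and $\rho=\rho(\hat x_N)$. Since $\operatorname{dist}(x,L)\le2\rho$ and $h\perp L$,
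$$D-\rho\le|\langle x,c\rangle-\theta D|\le4D\|h\|\rho=12D\rho\sqrt N/\delta.$$
Hence $R_N\ge\frac1{13}\min\{D,\delta/\sqrt N\}$.

The two examples together give $19R_N\ge D/N+\min\{D,\delta/\sqrt N\}$, which implies the lower bound. □

For normal cones, $\Lambda$ has no effect. In that case (21) has no parameters to choose, and (23) holds for all $N$ without its last term.

**Remark 13.** Suppose that all tolerances equal $\delta>0$. The following examples show that three features of our setting cannot be removed.

(a) *The type of error matters.* If $A=B=N_{\{p\}}$ and $\|p\|\le\delta$, the answer $0$ is always within $\delta$ of the exact value. Thus no method can overcome arbitrary errors of size $\delta$ added *after* the resolvent is evaluated.

(b) *The resolvent parameters cannot have a fixed upper bound $\Gamma$.* Take $Ax=x-v$ and $B=0$, so that $F=\{v\}$. Then $J^A_\gamma(y-\gamma v)=y/(1+\gamma)$. All $v$ with $\|v\|\le\delta/\Gamma$ can therefore produce the same answers.

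(c) *If $\dim H\ge2$, the queries cannot be confined to a fixed ball $\|y\|\le R$.* Put $h=\delta/4$, and choose $\eta>0$ with $\eta(R+\eta)\le2h^2$. In a plane, consider the two triangles
$$K^\pm=\operatorname{conv}\{(-2h,\eta),\ (2h,\eta),\ (\pm h,0)\}.$$
They meet the first coordinate axis at different points. If the first coordinate of $y$ is nonnegative, then $y+(\delta,0)$ projects to $(2h,\eta)$ on both triangles. Otherwise, $y-(\delta,0)$ projects to $(-2h,\eta)$ on both. The method cannot distinguish the two feasibility problems.

Our results count evaluations of resolvents. They do not measure the work needed to meet a given tolerance at a large argument.

**Remark 14.** For $\tau_n=1$, scheme (7), (8) is scheme (2), (3) with one anchoring parameter per round. Condition (iv) forces $\tau_n\to0$, so Theorem 6 concerns a different iteration from [6, Theorem 8]. Some change is unavoidable: if $A=B=0$ and $\alpha_n,\lambda_n\to0$, convergence of (2), (3) already implies $e_n,e_n'\to0$. With the magnified step, the ratio conditions on $\beta_n$ and $\mu_n$ in [6] are not needed. The parameters of Corollary 7 with $\delta_n=\sqrt n$ handle at once every pair of error sequences allowed by any of the conditions (a)–(n) of [6, Theorem 8]. By Theorem 10, no modification of the method can go beyond (5) in infinite dimension.
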